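# THE PRECISION LIMIT OF AUDITS FOR MISSING-AT-RANDOM OBSERVATION POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The risk of a predictor under a new observation policy can be estimated by auditing existing records. We ask when the measurement budget can be independent of both the number of features and their ranges. For missing-at-random (MAR) policies, we give an exact answer. Suppose the number of recorded features is stochastically bounded by $K$, and let $j\ge2$ be the least integer with $\mathbb EK^j=\infty$. As the budget grows, the worst-case minimax root mean-squared error converges to $\mathbb P(K\ge j)/2$. It converges to zero exactly when every moment of $K$ is finite. Selecting between two predictors has the same limit. In particular, a MAR policy that records barely more than two features on average can defeat any prescribed budget. If a MAR policy never records more than $k$ features, we reproduce its records exactly with at most $(3^k-1)/2$ expected measurements each, on arbitrary feature spaces. These positive results need adaptation within a record: one-batch audits have limit $\mathbb P(K\ge2)/2$, whatever the moments.

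## 1 INTRODUCTION

The risk of a predictor depends on the rule that decides which features it sees. When that rule is about to change, an investigator can pay to recover values from old records and estimate the new risk in advance. Anonymous (2027) determines which audits identify this risk, for binary features and one measurement batch per record, and optimizes an error bound by enumerating states. That work also shows that exact identification can require complete records. It leaves open when auditing remains affordable as features become numerous and richly valued.

The natural candidates are MAR policies that record few features. Under MAR, the probability of a mask depends only on the values it reveals. Audits no larger than the masks therefore identify the risk. The difficulty is to find a relevant mask.

Consider three binary sensors arranged in a cycle. If they agree, record all three. Otherwise, record the unique consecutive pair with values $(0,1)$. This familiar policy is MAR. Yet every sensor is sometimes omitted, so a procedure that records everything it reads cannot make a first measurement. An auditor must look at values the policy would not record. With many real-valued sensors, it is not evident that any bounded number of extra measurements suffices.

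Our central result is that the moments of the mask size settle this question. For $j\ge2$, masks of size $j$ can be recovered, to any accuracy and at a uniform cost, if and only if the envelope of the mask size has a finite $j$th moment. Thus very rare large masks determine whether the common small ones can be found. This gives an exact formula for the attainable precision, with a lower bound against all adaptive audits and all estimators.

For bounded masks we prove more. Every MAR policy is generated by a walk that measures or discards one feature at a time and consults only the values it currently holds. Its expected length is bounded in terms of the mask size alone. Audited source records can then replace deployment records in any learning procedure.

**Position relative to prior work.** We use MAR (Rubin, 1976) in its "everywhere" form (Seaman et al., 2013). Robins & Gill (1997) showed that some MAR mechanisms are not sequential. Gill & Grünwald (2008) generate all coarsening-at-random mechanisms on finite spaces from uniform multicovers, using access to the complete state. Neither work bounds the number of values that must be inspected.

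On binary features, MAR policies are the fractional subcube partitions of Jain & Klauck (2010). Mixtures of deterministic partitions with masks of size $k$ can be run with $k^2$ queries (Jain et al., 2014), and this is nearly tight (Ambainis et al., 2016). That argument does not cover fractional partitions. For these, direct rejection sampling costs $kq^k$ on an alphabet of size $q$. Ben-David & Kundu (2024) prove an exponential query separation when the probabilities need only sum approximately to one. To our knowledge, the alphabet-free bounds and the moment threshold are new.

Several ingredients have precedents. The walk is a flow form of the involution principle of Garsia & Milne (1981). Its Boolean flow equations resemble the circular proofs of Atserias & Lauria (2019). The bounded case of Theorem 6 is related by duality to the rounding of sub-non-signaling strategies by Holden & Kalai (2020). Our lower bound uses shifted inputs and answers attached to certificates, as do Ben-David & Kundu (2024), together with additive secret sharing.

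## 2 A SEQUENTIAL-AUDIT MODEL

Records are independent and identically distributed. Each has features $X\in\mathcal X_1\times\dots\times\mathcal X_d$, an outcome $Y$, and a historical mask. The feature spaces are arbitrary nonempty measurable spaces, and the joint law is unrestricted. Historical values and outcomes are free.

A known target policy reveals $S\subseteq[d]$ with probability $\pi(S\mid x)$. For a predictor $f$ and a loss in $[0,1]$, write $\ell_S=\ell(f(S,X_S),Y)$. The target risk is

$$R=\mathbb E\sum_S\pi(S\mid X)\,\ell_S.\tag{1}$$

The policy is **MAR** if $\pi(S\mid x)$ depends only on $x_S$. It is **sequential** if it reads features one at a time, decides from the values already read and independent randomness, and records everything it reads. Sequential policies are MAR.

Let $K$ be a nonnegative integer random variable, and put $\tau(s)=\mathbb P(K\ge s)$. The policy has **envelope** $K$ if

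$$\sum_{|S|\ge s}\pi(S\mid x)\le\tau(s)\qquad\text{for all }x\text{ and }s.\tag{2}$$

An audit reads features at unit cost. It may use any finite number of records, adapt to everything it has seen, and return to earlier records. It has budget $B$ if its expected total cost is at most $B$ under every law. A *one-batch* audit visits each record once and chooses all reads in that record before seeing their values.

The **precision limit** is

$$\mathfrak E(K)=\lim_{B\to\infty}\ \sup_{d,(\mathcal X_i),\pi,f,\ell}\ \inf_{\text{audit},\,\widehat R}\ \sup_P\ \{\mathbb E_P(\widehat R-R)^2\}^{1/2}.\tag{3}$$

The first supremum ranges over problems whose policy is MAR with envelope $K$. The infimum ranges over audits with budget $B$, which may be tailored to the problem. The limit exists by monotonicity in $B$.

## 3 THE EXACT PRECISION LIMIT

Define

$$j_\star=\min\{j\in\{2,3,\dots\}:\mathbb EK^j=\infty\},$$

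with $j_\star=\infty$ if every moment is finite.

**Theorem 1 (Moment threshold).** *For every envelope $K$,*

$$\mathfrak E(K)=\tfrac12\,\mathbb P(K\ge j_\star).\tag{4}$$

*In particular, $\mathfrak E(K)=0$ if and only if all moments of $K$ are finite. The lower bound holds at every finite budget, already for finite feature spaces.*

Masks smaller than $j_\star$ can be audited to any accuracy. On the remaining probability, the worst case permits nothing better than guessing a loss of one half. For example, $\tau(s)=s^{-\alpha}$ for $s\ge1$ gives $j_\star=\max\{2,\lceil\alpha\rceil\}$ and limit $j_\star^{-\alpha}/2$. Sections 4 and 5 give the two constructions, and Appendix C completes the proof.

**Corollary 2 (Mean cost gives no guarantee).** *For every $B$ and $\eta\in(0,1/2)$, some MAR policy records at most $2+\eta$ features on average at every $x$, yet has a predictor for which every budget-$B$ audit has worst-case root mean-squared error at least $1/2-\eta$.*

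To see this, take $\tau(1)=\tau(2)=1$ and $\tau(s)=\eta s^{-2}$ for $s\ge3$. The constant estimate $1/2$ achieves error $1/2$ without any measurement.

**Proposition 3 (Neighboring models).** *Changing the policy class or the audit class in (3) gives the limits in Table 1.*

Table 1: Precision limits under the same envelope.

| Target policies | Audits | Limit |
|---|---|---|
| Sequential | Adaptive | $0$ |
| MAR | Adaptive | $\mathbb P(K\ge j_\star)/2$ |
| MAR | One-batch | $\mathbb P(K\ge2)/2$ |
| Unrestricted | Either | $\mathbb P(K\ge1)/2$ |

### 3.1 Selecting a predictor has the same limit

A particular risk contrast can need fewer measurements than either risk (Anonymous, 2027). This saving disappears in the worst case.

**Proposition 4 (Selection).** *In (3), replace estimation by selection between two given predictors, and replace root mean-squared error by expected excess risk. The limit is again $\mathbb P(K\ge j_\star)/2$.*

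## 4 RECOVERING THE SMALL MASKS

Fix any reference record $z$. Let $x^U$ equal $x$ on $U$ and $z$ elsewhere. An auditor who has read $x_U$ can evaluate the policy at this hybrid record. Write

$$\mu_T(y)=\sum_{S\supseteq T}\pi(S\mid y).$$

**Lemma 5 (Cancellation).** *For a MAR policy and nonempty $T$,*

$$\sum_{U\subseteq T}(-1)^{|T\setminus U|}\mu_T(x^U)=0.\t{}\tag{5}$$

*Proof.* The alternating sum annihilates any function that ignores a coordinate of $T$. It therefore annihilates the constant $1=\sum_S\pi(S\mid\cdot)$ and each summand with $S\not\supseteq T$. The other summands add to $\mu_T$. □

It follows that

$$\pi(T\mid x)\le\mu_T(x^T)\le\sum_{U\subsetneq T}\mu_T(x^U).\tag{6}$$

Each term on the right can be computed before all of $T$ has been read. A likely mask can thus be proposed from its proper subsets.

**Theorem 6 (Uniform recovery).** *Let $r\ge1$ be an integer and $\eta>0$. Suppose $r=1$ or $\mathbb EK^r<\infty$. There is a finite $\Lambda=\Lambda(K,r,\eta)$ such that every MAR policy with envelope $K$ admits the following single-record audit. It reads at most $r$ features, and either fails or returns a set whose values it has read. It returns $S$ with probability $\widehat\pi(S\mid x)/\Lambda$, where*

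$$0\le\widehat\pi\le\pi,\qquad\sum_{|S|\le r}\{\pi(S\mid x)-\widehat\pi(S\mid x)\}\le\eta\quad\text{for every }x.\tag{7}$$

*If $K\le k=r$, one can take $\widehat\pi=\pi$ and $\Lambda\le2(2k)^k$.*

The audit iterates (6), ignoring proposals that come from very large masks. A mask of size $s$ has about $s^r$ subsets of size $r$, so the $r$th moment controls the omitted mass. Appendix A gives the proof.

Use the score $W=\frac12+\Lambda(\ell_S-\frac12)$ when $S$ is returned, and $W=\frac12$ on failure. Its bias at a complete record is $-\sum_S(\pi-\widehat\pi)(S\mid X)(\ell_S-\frac12)$. A set is returned with probability at most $1/\Lambda$. Hence the mean of $n$ scores satisfies

$$|\mathbb E\widehat R-R|\le\frac{\tau(r+1)+\eta}{2},\qquad\operatorname{Var}\widehat R\le\frac{\Lambda}{4n}.\tag{8}$$

This holds under every historical missingness mechanism. Acquisition does not use the outcome.

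## 5 POLICIES THAT HIDE THEIR SMALL MASKS

**Theorem 7 (Hidden masks).** *Let $j\ge2$ be an integer with $\mathbb EK^j=\infty$. Let $\eta\in(0,1/2)$ and $G=\mathbb F_2^\nu$, with $\nu\ge1$. There exist a MAR policy on some $G^d$ with envelope $K$, a family $\mathcal T$ of $j$-subsets of $[d]$, and constants $b_T\in G$ with the following property. At every $x$, with probability at least $(1-2\eta)\tau(j)$, the mask is a set $T\in\mathcal T$ satisfying*

$$\sum_{v\in T}x_v=b_T.\tag{9}$$

Under a uniform record, each equation holds with probability $1/|G|$. A bounded audit therefore almost never finds a solution when $G$ is large.

The difficulty is exact normalization. By Lemma 5, the interaction in each equation must be canceled by other masks. A mask of size $s$ can cancel about $s^j$ such interactions at once, so an infinite $j$th moment makes this affordable. Doing so creates interactions of higher order. We cancel those with still larger and rarer masks, and show that the process terminates. Appendix B gives the construction.

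## 6 REPRODUCING DEPLOYMENT RECORDS EXACTLY

**Theorem 8 (Measure-and-discard transport).** *Let $\pi_0,\pi_1$ be MAR policies on the same feature spaces. There is a Markov chain on subsets of $[d]$ that adds or removes one feature per move. Its transition and stopping probabilities at $T$ depend only on $x_T$. For every $x$, when started from $\pi_0(\cdot\mid x)$, it stops with law $\pi_1(\cdot\mid x)$.*

*(a) If $\pi_0$ records nothing and $\pi_1$ has envelope $K$, the expected number of moves is at most $(\mathbb E3^K-1)/2$.*

*(b) If both policies record at most $k$ features, the chain holds at most $k$ values at a time. Its expected number of moves is at most*

$$3^k\sup_y\operatorname{TV}\{\pi_0(\cdot\mid y),\pi_1(\cdot\mid y)\}.$$

For $K\le k$, part (a) turns $n$ source records into $n$ independent labeled deployment records at expected cost at most $n(3^k-1)/2$. Every guarantee for learning from deployment data then transfers unchanged, including Brier-risk bounds for fitted predictors. Part (b) applies when the historical mask was drawn from a known MAR policy, independently of $Y$ given $X$. Its cost bound is proportional to the size of the policy shift.

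The proof in Appendix D also characterizes MAR. A policy is MAR exactly when there are real functions $\phi_{T,i}(x_T)$, for $i\notin T$, such that

$$\pi(T\mid x)=\mathbf 1\{T=\emptyset\}+\sum_{i\in T}\phi_{T\setminus\{i\},i}-\sum_{i\notin T}\phi_{T,i}.\tag{10}$$

It is sequential exactly when these functions can be chosen nonnegative. Negative flow is implemented by discarding a value.

The upper bounds also cover nonignorable targets with local triggers. Suppose $\pi(S\mid x)$ depends only on a known scope $\overline S\supseteq S$. The random scope is then a MAR mask. After recovering it, the auditor can draw $S$ from its conditional law. Theorems 6 and 8 apply with an envelope for the scope size.

## 7 DISCUSSION

MAR makes each term of the risk identifiable from its own mask. Whether the masks can be found at a uniform cost depends on the tail of their size. Geometric or Poisson tails suffice, whereas a bound on any single moment does not. A deployment budget stated only in expectation therefore gives no guarantee that a policy can be evaluated cheaply beforehand.

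The kernel must be known, and must satisfy MAR and (2) on the whole product space, including hybrid records. We charge for measurements but not for evaluating sums over masks. The lower bound uses dimensions and alphabets that grow with the budget. It applies to real-valued features by discretization, but not to a fixed finite alphabet. We do not determine the best rate of convergence to (4), and we do not claim that $3^k$ is optimal.

## A PROOF OF UNIFORM RECOVERY

For $r=1$, put $c_i=\sup_x\pi(\{i\}\mid x)$. The empty-mask probability $c_0$ is constant. The suprema concern different coordinates and can be approached simultaneously, so $c_0+\sum_ic_i\le1$. Return the empty set with probability $c_0$. With probability $c_i$, read feature $i$ and return $\{i\}$ with conditional probability $\pi(\{i\}\mid x)/c_i$. Otherwise fail. This one-batch audit satisfies (7) with $\Lambda=1$ and no error.

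Assume from now on that $\mathbb EK^r<\infty$.

### A.1 The contribution of large masks

Let $\mu_T^L(y)$ be the part of $\mu_T(y)$ coming from masks of size at most $L$.

**Lemma 9 (Hybrid tail bound).** *For $1\le t\le r$, $L=2^h$, and every $x$,*

$$\sum_{|T|=t}\sum_{U\subsetneq T}\{\mu_T(x^U)-\mu_T^L(x^U)\}\le\omega_t(L):=2\cdot4^t\sum_{i\ge h}2^{it}\tau(2^i).$$

*Moreover, $\omega_t(L)\to0$ as $L\to\infty$.*

*Proof.* Let $Z_\rho$ take each coordinate independently from $x$ with probability $\rho$, and otherwise from $z$. By MAR,

$$\mathbb E\pi(S\mid Z_\rho)=\sum_{U\subseteq S}\rho^{|U|}(1-\rho)^{|S\setminus U|}\pi(S\mid x^U).\tag{11}$$

Take $\rho=1/(4s)$, so that $(1-\rho)^{2s}\ge1/2$. Applying (2) at $Z_\rho$ gives

$$\sum_{s\le|S|<2s}\ \sum_{U\subseteq S,\ |U|=u}\pi(S\mid x^U)\le2(4s)^u\tau(s).$$

For each pair $(U,S)$, at most $(2s)^{t-u}$ sets of size $t$ lie between them. Also $\sum_{u<t}(4s)^u(2s)^{t-u}\le(4s)^t$. Summing over $s=2^i$ with $i\ge h$ proves the bound. The series converges because $\sum_{i\ge0}2^{it}\tau(2^i)\le2\mathbb EK^t$. □

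### A.2 The audit

*Proof of Theorem 6.* Put $a(T)=\mu_T(x^T)$. Fix powers of two $L_1,\dots,L_r\ge r$, to be chosen below. Define

$$\Lambda_0=1,\qquad\Lambda_t=\sum_{u<t}\Lambda_u\binom{L_t}{t-u}.$$

We construct procedures $\mathcal A_t$ that read at most $t$ features and return each $t$-set $T$ with probability $\widehat a(T)/\Lambda_t$. Here $\widehat a(T)\le a(T)$ is computable from $x_T$. Procedure $\mathcal A_0$ returns the empty set, so $\widehat a(\emptyset)=a(\emptyset)=1$.

For $|U|=u<t$, counting subsets of each mask gives

$$\sum_{T\supset U,\ |T|=t}\mu_T^{L_t}(x^U)\le\binom{L_t}{t-u}a(U).\tag{12}$$

Procedure $\mathcal A_t$ has three steps. All unassigned probability is failure.

1. Choose $u<t$ with probability $\Lambda_u\binom{L_t}{t-u}/\Lambda_t$, and run $\mathcal A_u$ to obtain $U$.
2. Choose a $t$-set $T\supset U$ with probability $\mu_T^{L_t}(x^U)/\{\binom{L_t}{t-u}a(U)\}$, and read $x_{T\setminus U}$. This is valid by (12).
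3. Return $T$ with probability $\min\{1,a(T)/b(T)\}$, where
$$b(T)=\sum_{U\subsetneq T}\frac{\widehat a(U)}{a(U)}\mu_T^{L_t}(x^U).$$

Terms with $a(U)=0$ are omitted; for these, $\mu_T(x^U)=0$. Step 3 is reached at $T$ with probability $b(T)/\Lambda_t$. Thus $\widehat a(T)=\min\{a(T),b(T)\}$, as required.

By (6),

$$a(T)-\widehat a(T)\le\sum_{U\subsetneq T}\left[\mu_T(x^U)-\mu_T^{L_t}(x^U)+\frac{a(U)-\widehat a(U)}{a(U)}\mu_T^{L_t}(x^U)\right].$$

Let $e_t=\sum_{|T|=t}\{a(T)-\widehat a(T)\}$. Lemma 9 and (12) yield

$$e_0=0,\qquad e_t\le\omega_t(L_t)+\sum_{u<t}\binom{L_t}{t-u}e_u.$$

Unrolling gives $\sum_{t\le r}e_t\le\sum_{t=1}^rC_t\omega_t(L_t)$, where $C_t$ depends only on $L_{t+1},\dots,L_r$. Choose $L_r,L_{r-1},\dots,L_1$ in that order so that each summand is at most $\eta/r$. These choices depend only on $K,r,\eta$.

Finally, set $\Lambda=\sum_{t=0}^r\Lambda_t$. Run $\mathcal A_t$ with probability $\Lambda_t/\Lambda$, and keep its output $T$ with probability $\pi(T\mid x)/a(T)$. The resulting kernel is $\widehat\pi(T\mid x)=\pi(T\mid x)\widehat a(T)/a(T)$. Its deficit at $T$ is at most $a(T)-\widehat a(T)$, which proves (7).

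If $K\le k=r$, use $L_t=k$ instead. No mask is omitted, so every $e_t$ is zero. Since $\binom km\le k^m$, induction gives $\Lambda_t\le(2k)^t$. Hence $\Lambda\le2(2k)^k$. □

## B CONSTRUCTION OF THE HIDDEN MASKS

### B.1 Terms and symbols

Put $q=|G|$, and write $\chi_c(x)=(-1)^{\langle c,x\rangle}$ for $c,x\in G$. Consider variables $x_{l,i}\in G$ in $j$ *classes*, with $l\in[j]$ and $i\ge1$. Expectations over these variables are uniform.

A *term* is a real function $g$ with a declared finite scope. Its *size* is the number of variables in that scope, and its *mass* is $\mathbb E|g|$. A finite family of terms *fits* $\beta$ if, for every $s\ge0$, its terms of size at least $s$ have total mass at most $\beta(s)$.

The *symbol* $[g]$ is obtained from the Fourier expansion of $g$ by replacing each factor $\chi_c(x_{l,i})$, $c\ne0$, with an indeterminate $u_{l,c}$. This map is linear, and it is multiplicative for terms with disjoint scopes.

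Call a positive nonincreasing sequence $\beta$ *heavy* if $\sum_ss^{j-1}\beta(s)=\infty$. The hypothesis of Theorem 7 says that $\tau$ is heavy. Heaviness is preserved by positive scaling, and by passing to $\beta(s+a)$ or $\beta(ns)$ for fixed positive integers $a,n$.

We use the following weights twice. If $\beta$ is heavy, $n\ge j$, and $A>0$, there are finitely many nonzero $\gamma_s\ge0$ with

$$\sum_{s\ge1}\gamma_ss^n=A,\qquad\sum_{s'\ge s}\gamma_{s'}\le\beta(ns)\quad(s\ge1).\tag{13}$$

Indeed, prescribe the tails $c\beta(ns)\mathbf 1\{s\le N\}$. The first sum becomes $c\sum_{s\le N}\{s^n-(s-1)^n\}\beta(ns)$. At $c=1$ it diverges with $N$, so some $N$ and $c\le1$ give $A$. Terms of sizes $ns$ and masses $\gamma_s$ then fit $\beta$.

### B.2 Canceling the interactions

**Lemma 10 (Signed representation).** *Let $p$ be a polynomial whose monomials all have degree at least $j$, and let $\beta$ be heavy. Then $p$ is the total symbol of a finite family that fits $\beta$ and uses only classes occurring in $p$.*

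*Proof.* By scaling and splitting $\beta$, it suffices to treat a monomial $v_1\cdots v_n$ for every heavy $\beta$. The indeterminates $v_t$ may repeat. Choose characters $e_{t,i}$, for $t\le n$ and $i\le s$, on $ns$ distinct variables, with $[e_{t,i}]=v_t$. They are independent uniform signs.

First let $n>2j$. The term

$$\prod_{t=1}^n\left(\frac1s\sum_{i=1}^se_{t,i}\right)$$

has the required symbol, size $ns$, and mass at most $s^{-n/2}$. Some $s$ satisfies $s^{-n/2}\le\beta(ns)$, since otherwise $\sum_ss^{j-1}\beta(ns)$ would converge. This single term suffices.

For $j\le n\le2j$, use downward induction on $n$. The term

$$g_s=\prod_{t=1}^n\frac12\left\{\prod_{i=1}^s(1+e_{t,i})-\prod_{i=1}^s(1-e_{t,i})\right\}$$

has size $ns$ and mass one. Its symbol is $s^nv_1\cdots v_n$ plus monomials of higher degree. Apply (13) with $A=1$ and $\beta/2$. The terms $\gamma_sg_s$ represent the desired monomial, up to a polynomial whose monomials have higher degree and use the same classes. By induction, a further family fitting $\beta/2$ cancels that polynomial. □

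Define the term

$$H=q\,\mathbf 1\{x_{1,1}+\dots+x_{j,1}=0\},\qquad[H]=1+\sum_{c\ne0}\prod_{l=1}^ju_{l,c}.$$

Call a monomial or character *complete* if it involves all $j$ classes.

**Lemma 11 (Nonnegative correction).** *For every heavy $\beta$, there is a finite family of nonnegative terms $g$ fitting $\beta$ such that $[H]+\sum_g[g]$ has no complete monomial.*

*Proof.* Let $y$ be uniform on $\{y\in G^j:\sum_ly_l\ne0\}$. Its density relative to the uniform law on $G^j$ is

$$1-\frac1{q-1}\sum_{c\ne0}\prod_l\chi_c(y_l).$$

The nonnegative term

$$\psi_s=\mathbb E_y\prod_{l=1}^j\prod_{i=1}^sq\,\mathbf 1\{x_{l,i}=y_l\}$$

has size $js$, mass one, and symbol

$$[\psi_s]=\mathbb E_y\prod_{l=1}^j\Big(1+\sum_{c\ne0}\chi_c(y_l)u_{l,c}\Big)^s.$$

Its complete part of degree $j$ is therefore

$$-\frac{s^j}{q-1}\sum_{c\ne0}\prod_lu_{l,c}.$$

Apply (13) with $n=j$, $A=q-1$, and $\beta/2$. The terms $\gamma_s\psi_s$ cancel the complete part of $[H]$. A finite number $D$ of complete monomials remain, each of degree greater than $j$.

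Consider one of them, including its coefficient. Some class occurs in it at least twice. Since $j\ge2$, we may choose a different class $l$. Factor the monomial as $p_lp'$, where $p_l$ is its monic class-$l$ part, of degree $a\ge1$. Then $p'$ omits class $l$ and has degree at least $j$.

By Lemma 10, write $p'=\sum_g[g]$ using terms that omit class $l$ and fit $\beta(s+a)/(2D)$. Let $\chi$ be a character on $a$ variables of class $l$, with $[\chi]=p_l$. For each $g$, add the term

$$|g|-\chi g\ \ge\ 0.$$

It has the same mass as $g$, and its size is larger by $a$. The added terms therefore fit $\beta/(2D)$. Their total symbol is $\sum_g[\,|g|\,]-p_lp'$. The first sum omits class $l$, so we have removed the chosen monomial without creating a complete one. Doing this for all $D$ monomials proves the lemma. □

### B.3 Exact normalization

*Proof of Theorem 7.* Apply Lemma 11 with $\beta=\eta\tau$. The correcting terms have total mass $m\le\eta$. Choose $n$ so that all scopes lie in $[j]\times[n]$. Replace every term, including $H$, by equally weighted copies under all permutations of indices within the classes. This preserves the total symbol and the mass at each size.

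Let $F$ be the sum of all these terms, viewed on $\Gamma=G^{jn}$. Then $\mathbb EF=1+m$. Characters with the same symbol lie in one permutation orbit, so they have equal coefficients in $F$. By Lemma 11, every complete character has coefficient zero.

We next remove the other nonconstant characters. Identify $\Gamma$ with the additive group of a finite field $\mathbb F$, and set $\Xi=\mathbb F\times\mathbb F^N$. The features of the policy are

$$x_{l,\xi,i}\in G,\qquad(l,\xi,i)\in[j]\times\Xi\times[n].$$

For $\boldsymbol\xi=(\xi_1,\dots,\xi_j)$ with $\xi_l=(\alpha_l,\zeta_l)$, define

$$x[\boldsymbol\xi]=(x_{l,\xi_l,i})_{l,i}\in\Gamma,\qquad\sigma(\boldsymbol\xi)=\sum_l\alpha_l+\langle\zeta_1,\zeta_2\rangle\in\Gamma.$$

For a function $g$ on $\Gamma$, let

$$\mathcal Lg(x)=|\Xi|^{-j}\sum_{\boldsymbol\xi}g\big(x[\boldsymbol\xi]+\sigma(\boldsymbol\xi)\big).$$

Fix $x$ and a nonconstant character $\chi$ of $\Gamma$. The summand of $\mathcal L\chi$ has the form $\chi(\sigma(\boldsymbol\xi))\prod_lh_l(\xi_l)$, where each $h_l$ takes values $\pm1$. Two facts follow.

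- If $\chi$ omits class $l$, then $h_l=1$. Averaging over $\alpha_l$ gives $\mathcal L\chi(x)=0$.
- In every case, $|\mathcal L\chi(x)|\le|\mathbb F|^{-N/2}$. To see this, fix everything except $\zeta_1,\zeta_2$. The sign matrix $\chi(\langle\zeta_1,\zeta_2\rangle)$ has orthogonal rows and hence operator norm $|\mathbb F|^{N/2}$. Cauchy–Schwarz gives the bound (Lindsey's lemma).

The first fact gives $\mathcal LF\equiv1+m$. The second shows that $\mathcal Lg\to\mathbb Eg$ uniformly in $x$ as $N\to\infty$, for every fixed $g$.

Let $F_{\ge s}$ be the sum of the correcting terms of size at least $s$. Only finitely many of these sums are nonzero. For large $N$ we therefore have

$$\mathcal LF_{\ge s}(x)\le2\eta\tau(s)\qquad\text{for all }x\text{ and }s\ge0.\tag{14}$$

Put $\theta=\tau(j)$, and give the empty mask probability $1-\theta$. For each term $g$ of $F$ and each $\boldsymbol\xi$, add probability

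$$\frac{\theta}{(1+m)|\Xi|^j}\,g\big(x[\boldsymbol\xi]+\sigma(\boldsymbol\xi)\big)$$

to the mask $\{(l,\xi_l,i):(l,i)\text{ is in the scope of }g\}$. Each contribution is nonnegative and depends only on its mask. The contributions sum to $\theta$. We have thus defined a MAR policy.

For $1\le s\le j$, masks of size at least $s$ have probability at most $\theta\le\tau(s)$. For $s>j$, only correcting terms contribute, and (14) gives the envelope bound.

Let $\mathcal T$ contain all sets with one feature from each class. Such a set $T=\{(l,\xi_l,i_l):l\in[j]\}$ determines $\boldsymbol\xi$. Put $b_T=\sum_l\sigma(\boldsymbol\xi)_{l,i_l}$. A copy of $H$ contributes to $T$ only when (9) holds. By (14) with $s=0$, the copies of $H$ contribute at least $\theta(1-2\eta)$ in total. □

## C MINIMAX BOUNDS

All lower bounds use an empty historical mask, $Y=0$, squared loss, and predictors with values in $\{0,1\}$. Suppose two laws have risks $R_0,R_1$ differing by $\Delta$, and their audit transcripts have total variation distance at most $\delta$. Then every estimator satisfies

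$$\max_{b\in\{0,1\}}\mathbb E_b(\widehat R-R_b)^2\ge(1-\delta)\Delta^2/4.\tag{15}$$

This follows by integrating $(\widehat R-R_0)^2+(\widehat R-R_1)^2\ge\Delta^2/2$ against the common part of the transcript laws.

*Proof of Theorem 1.* For the upper bound, use (8) with $n=\lfloor B/r\rfloor$. Let $B\to\infty$ and then $\eta\to0$. If $j_\star<\infty$, take $r=j_\star-1$. Otherwise let $r\to\infty$ last.

For the lower bound, assume $j=j_\star<\infty$ and take the policy of Theorem 7. Call $T\in\mathcal T$ *active* if (9) holds. Enlarge the value of each feature $v$ by one bit $t_{v,T}$ for every $T\in\mathcal T$ containing it. The policy ignores these bits. The predictor returns $\bigoplus_{v\in T}t_{v,T}$ when the mask is an active $T$, and zero otherwise.

Under $P_b$, draw $x$ uniformly. Given $x$, draw the bit groups independently over $T$. They are uniform for inactive $T$, and uniform subject to parity $b$ for active $T$. Then

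$$R_0=0,\qquad R_1\ge(1-2\eta)\tau(j).$$

Let $Q$ be the uniform law on the enlarged features. Any proper subset of a bit group is uniform. Hence, on a set $A$ of features, the marginal density of $P_b$ relative to $Q$ is

$$\prod_{T\subseteq A,\ T\text{ active}}2\cdot\mathbf 1\Big\{\bigoplus_{v\in T}t_{v,T}=b\Big\}.$$

Thus $P_0$, $P_1$, and $Q$ agree on all partial transcripts in which no active set has been fully read in any record.

Under $Q$, every new read is uniform and independent of the past. Each of the first $L$ reads completes at most $L^{j-1}$ members of $\mathcal T$. Each completed member is active with conditional probability $1/q$. The probability of completing an active set within $L$ reads is therefore at most $L^j/q$. The same bound holds under $P_0$, because the complementary event has equal probability under the two laws.

Under $P_0$, the audit makes more than $L$ reads with probability at most $B/L$. The two transcript laws consequently have distance

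$$\delta\le B/L+L^j/q.$$

Choose $L$ large, then $q$ large, and let $\eta\to0$. Equation (15) gives the lower bound $\tau(j)/2$ for every $B$. This value is positive because an infinite moment forces $K$ to be unbounded. □

*Proof of Proposition 3.* For a sequential policy, run it on each record and abandon the record if it requests more than $L$ reads. The bias is at most $\tau(L+1)$, and the sampling error vanishes as $B\to\infty$. Let $L\to\infty$.

For one-batch audits of MAR policies, (8) with $r=1$ gives the upper bound. For the lower bound, let feature zero be a uniform pointer to one of $q$ further binary features. With probability $\tau(2)$, record the pointer and its target; otherwise record nothing. The predictor returns the target bit if it is recorded, and zero otherwise. Under $P_b$, that bit equals $b$ and the other bits are zero. The risks differ by $\tau(2)$. A batch of size $s$ contains the target with probability at most $s/q$, and the transcripts agree until this happens. Thus $\delta\le B/q$. Apply (15) and let $q\to\infty$.

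For unrestricted policies, $\pi(\emptyset\mid x)\ge1-\tau(1)$. Hence $R-(1-\tau(1))\mathbb E\ell_\emptyset$ lies in $[0,\tau(1)]$. Estimating $\mathbb E\ell_\emptyset$ from outcomes and using the midpoint gives the upper bound. Conversely, record feature one with probability $\tau(1)$ when $d$ bits have odd parity, and otherwise record nothing. Let the predictor indicate a nonempty mask. The uniform laws on even and odd strings have risks differing by $\tau(1)$. They agree on fewer than $d$ reads, so $\delta\le B/d$. Let $d\to\infty$. □

*Proof of Proposition 4.* For the lower bound, add a second predictor to the construction for Theorem 1. It returns the opposite parity on active masks and zero elsewhere. The better predictor changes between $P_0$ and $P_1$, with a gap of at least $(1-2\eta)\tau(j_\star)$. Under one of these laws, any selection is wrong with probability at least $(1-\delta)/2$. Take the same limits as before.

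For the upper bound, put $\theta=\tau(r+1)+\eta$. Estimate $D=R(f_1)-R(f_2)$ by the difference $\widehat D$ of the estimators in (8). Then $|D-\widehat D|\le\theta+e$, where $e=|\widehat D-\mathbb E\widehat D|$ and $\mathbb Ee\le\sqrt{\Lambda/n}$.

Select $f_1$ with probability $p=(\theta-\widehat D)/(2\theta)$, clipped to $[0,1]$. If $D>0$, the conditional excess risk is

$$pD\le p(\widehat D+\theta)+e\le\theta/2+e.$$

The case $D<0$ is symmetric. Choose $r$ and take limits as in Theorem 1. □

## D THE TRANSPORT WALK

*Proof of Theorem 8.* Put $w_S(y)=\pi_1(S\mid y)-\pi_0(S\mid y)$. Lemma 5 gives

$$\sum_{U\subseteq T}\sum_{S\supseteq T}(-1)^{|T\setminus U|}w_S(x^U)=0.\tag{16}$$

This also holds for $T=\emptyset$, because $\sum_Sw_S=0$.

**The flow.** For $i\notin T$, define

$$\phi_{T,i}=\sum_{U\subseteq T}\ \sum_{S\supseteq T\cup\{i\}}\frac{(-1)^{|T\setminus U|}}{|S\setminus U|}\,w_S(x^U).$$

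It depends only on $x_T$. We claim that

$$\sum_{i\in T}\phi_{T\setminus\{i\},i}-\sum_{i\notin T}\phi_{T,i}=w_T(x).\tag{17}$$

For $U\subseteq T\subseteq S$ with $U\ne S$, the coefficient of $w_S(x^U)$ on the left is

$$-(-1)^{|T\setminus U|}\frac{|T\setminus U|+|S\setminus T|}{|S\setminus U|}=-(-1)^{|T\setminus U|}.$$

No other pair occurs. By (16), the total equals the omitted term $w_T(x^T)=w_T(x)$, which proves (17).

**The walk.** Define nonnegative flows

$$J(T,T\cup\{i\})=\max(\phi_{T,i},0),\qquad J(T\cup\{i\},T)=\max(-\phi_{T,i},0).$$

Equation (17) says that

$$o(T):=\pi_1(T\mid x)+\sum_{T'}J(T,T')=\pi_0(T\mid x)+\sum_{T'}J(T',T).$$

At $T$, stop with probability $\pi_1(T\mid x)/o(T)$, and move to $T'$ with probability $J(T,T')/o(T)$. These probabilities depend only on $x_T$. States with $o(T)=0$ are never entered and are omitted below.

Let $v_n(T)$ be the expected number of visits to $T$ among the first $n$ states of the walk. Then $v_0=0$ and

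$$v_{n+1}(T)=\pi_0(T\mid x)+\sum_{T'}v_n(T')\frac{J(T',T)}{o(T')}.$$

Induction gives $v_n\le o$. The expected total number of visits is finite, so the walk stops almost surely. It stops at $T$ with probability at most $\pi_1(T\mid x)$. Both sets of probabilities sum to one, so they are equal.

**The cost.** The bound $v_n\le o$ shows that the expected number of moves is at most $\sum J=\sum|\phi_{T,i}|$. A pair $U\subsetneq S$ with $h=|S\setminus U|$ contributes to $h2^{h-1}$ edges, each with coefficient of magnitude $1/h$. Using the expansion (11) with $\rho=1/3$,

$$\sum|\phi_{T,i}|\le\frac12\sum_S\sum_{U\subsetneq S}2^{|S\setminus U|}|w_S(x^U)|=\frac12\sum_S\left\{3^{|S|}\,\mathbb E|w_S(Z_{1/3})|-|w_S(x)|\right\}.\tag{18}$$

In case (a), $w_S=\pi_1(S\mid\cdot)$ for nonempty $S$. The empty-set summand vanishes for any constant, so we may make the same substitution there. The envelope then bounds (18) by $(\mathbb E3^K-1)/2$.

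In case (b), (18) is at most $3^k\sup_y\frac12\sum_S|w_S(y)|$, which is the stated bound. Every edge with nonzero flow lies inside a mask of one of the policies, so the walk holds at most $k$ values. □

Finally, (17) with $\pi_0$ recording nothing gives (10). Conversely, the right side of (10) depends only on $x_T$, so any policy of that form is MAR. If all $\phi_{T,i}$ are nonnegative, the walk never discards and is sequential. For a sequential policy, take $\phi_{T,i}$ to be the probability that it has read exactly $T$ and next reads $i$. This is a nonnegative function of $x_T$ and satisfies (10).
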